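\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Sharp Cooling Conditions and Rates for Simulated Annealing ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulated Annealing ABC (SABC) approximates a posterior by running Metropolis kernels with decreasing tolerances $\epsilon_k$. The theorem of Albert, K\"unsch and Scheidegger asserts convergence on essentially compact parameter spaces if $\epsilon_k\ge ck^{-\alpha/n}$, where $n$ is the output dimension and $\alpha$ the exponent of the distance. We show that this condition does not suffice and replace it by one that is necessary and sufficient: the relative change of the tolerance over $\epsilon_k^{-n/\alpha}$ steps must tend to zero. The criterion requires no differentiability. It extends to unbounded parameter spaces with random walk proposals, under a tail condition and for faster than logarithmic cooling. For twice differentiable likelihoods and a uniformly minorized proposal, the parameter marginal can be made to converge at rate $k^{-2/(n+2)}$, and we exhibit a model in which no schedule does better. Finally, we consider the variant in which each particle keeps the weight it had on acceptance. This variant converges from all absolutely continuous initial laws exactly when $\sum_k\epsilon_k^{n/\alpha}=\infty$, and it attains the faster rate $k^{-2/n}$.
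\end{abstract}

\section{Introduction}

Bayesian inference about a parameter $\theta$ from data $y\in\mathbb R^n$ rests on the {\em posterior}
$$
f_{post}(\theta|y)\propto f(y|\theta)f(\theta)\,,
$$
where $f(\theta)$ is the prior. For many stochastic models one can simulate from the likelihood $f(\cdot|\theta)$ but cannot evaluate it. {\em Approximate Bayes Computations} (ABC) then compare simulated outputs with the data, up to a {\em tolerance}.

Tavar\'e et al.\ \cite{tavare} used rejection sampling for this purpose, and Marjoram et al.\ \cite{marjoram} used a Markov chain with a fixed tolerance. Albert, K\"unsch and Scheidegger \cite{AKS} introduced SABC, in which the tolerance $\epsilon_k$ decreases to zero while the chain runs. Their main result (Theorem 2.1 in the arXiv version) states that the rescaled chain converges in total variation whenever
\begin{equation}\label{old}
\epsilon_k\ge ck^{-\alpha/n}\,,
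\end{equation}
with an arbitrary $c>0$ and with $\alpha$ as in Subsect.\ \ref{basic}. Their assumptions essentially force the parameter space to be compact, and they suggest that this restriction could be relaxed. Later work on SABC \cite{A15,A25} refers to this theorem for its convergence guarantee, and we know of no stronger one. Vihola and Franks \cite{VF} analyze an adaptive tolerance, but it is tuned to a fixed acceptance rate and does not tend to zero. Douc et al.\ \cite{DMR} bound inhomogeneous chains under geometric drift conditions. However, Lee and {\L}atuszy\'nski \cite{LL} show that standard ABC chains with local proposals are typically not geometrically ergodic. For optimization on a finite set, a necessary and sufficient cooling condition is due to Hajek \cite{hajek}.

In this paper we determine the corresponding condition for SABC. It is
\begin{equation}\label{S}
\epsilon_{k+\lceil\epsilon_k^{-n/\alpha}\rceil}\big/\epsilon_k\longrightarrow1\,.\tag{S}
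\end{equation}
The schedule $\epsilon_k=ck^{-\alpha/n}$ violates (S) for every $c$, so the theorem of \cite{AKS} is false as stated. Even the parameter marginal can fail to converge to the posterior. The argument in \cite{AKS} applies instead to a slightly different algorithm, which we call the {\em scheme with stored weights}. We prove sharp results for both algorithms. For SABC we establish the criterion (S), extend it to unbounded parameter spaces, and find the best worst-case rate of convergence over all schedules. For the scheme with stored weights we remove the compactness assumption, show that differentiability is unnecessary in the setting of \cite{AKS}, identify the exact condition on the schedule, and obtain a rate that SABC cannot reach.

Subsect.\ \ref{basic} fixes the notation and locates the gap in \cite{AKS}. The criterion is proved in Subsect.\ \ref{crit} and carried over to unbounded spaces in Subsect.\ \ref{unb}. Subsects.\ \ref{stored} and \ref{rates} treat stored weights and rates. Sect.\ \ref{toys} contains two examples, the first of which gives the lower bounds. Sect.\ \ref{concl} concludes.

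\section{Annealing schedules for ABC}

\subsection{Basic idea}\label{basic}

Let $\Theta$ be a Borel subset of a Euclidean space on which the prior density is positive. Let $\kappa$ be a symmetric jump density with $\int_\Theta\kappa(\theta,\theta')d\theta'\le1$; jumps out of $\Theta$ are rejected. We take $y=0$ and write $z=(\theta,x)$, $L(\theta)=f(0|\theta)$ and $\rho(x)=\alpha^{-1}\sum_{i=1}^n|x_i|^\alpha$, with $\alpha>0$. Call a set $K\subset\Theta$ {\em small} if there is a function $\varphi\ge0$ with $\int\varphi L\,d\theta>0$ such that $\kappa(\theta,\theta')\ge\varphi(\theta')$ for all $\theta\in K$, $\theta'\in\Theta$. We assume throughout:
\begin{enumerate}
\item[(B1)] $f(\theta)$ and $f(x|\theta)$ are bounded, and $f(\cdot|\theta)$ is continuous at $0$ for each $\theta$.
\item[(B2)] Bounded subsets of $\Theta$ are small.
\end{enumerate}
Gaussian jumps satisfy (B2) whenever the posterior is defined. The assumptions of \cite{AKS} are that $f(\theta)/f(\theta')$ is bounded (A1), that $\kappa(\theta,\theta')\ge cf(\theta')$ (A2), and that $f(x|\theta)$ is bounded with bounded continuous $x$-derivatives (A3). They imply (B1) and that $\Theta$ itself is small.

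Put $\nu(\theta)=1+\log(\sup f/f(\theta))\ge1$ and define the {\em energy} $u_\epsilon(z)=\nu(\theta)+\rho(x)/\epsilon$. The Metropolis kernel $P_\epsilon$ moves from $z$ to $z'$ with density
$$
q_\epsilon(z,z')=\kappa(\theta,\theta')f(x'|\theta')\min\big(1,e^{u_\epsilon(z)-u_\epsilon(z')}\big)
$$
and otherwise stays at $z$. It is reversible with respect to $\pi_\epsilon(z)=Z(\epsilon)^{-1}f(\theta)f(x|\theta)e^{-\rho(x)/\epsilon}$. A {\em schedule} is a positive, non-increasing sequence $(\epsilon_k)_{k\ge0}$ with limit $0$. SABC is the chain $z_k=(\theta_k,x_k)$ with laws $\mu_k=\mu_{k-1}P_{\epsilon_k}$ and natural filtration $(\F_k)$. We set
$$
d=n/\alpha,\qquad r=\epsilon^{1/\alpha},\qquad h=\epsilon^d,\qquad t_k=\sum_{j=1}^kh_j,\qquad \delta_k=\log\frac{\epsilon_{k-1}}{\epsilon_k},\qquad s_k=\frac{\rho(x_k)}{\epsilon_k}\,,
$$
where an index $k$ on $r$ or $h$ refers to $\epsilon_k$. Let $\hat\mu_k$ be the law of $(\theta_k,x_k/r_k)$, and let $\hat\pi_\epsilon$ and $\hat P_\epsilon$ be $\pi_\epsilon$ and $P_\epsilon$ in the coordinates $(\theta,x/r)$. We write $\|\mu-\pi\|=\sup_B|\mu(B)-\pi(B)|$. By dominated convergence and Scheff\'e's lemma, $Z(\epsilon)/h$ has a positive limit as $\epsilon\to0$, and
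$$
\|\hat\pi_\epsilon-\hat\pi_0\|\to0\,,\qquad\text{where }\ \hat\pi_0(z)\propto f_{post}(\theta|0)e^{-\rho(x)}\,.
$$
As in \cite{AKS}, we say that SABC {\em converges} if $\|\hat\mu_k-\hat\pi_0\|\to0$. This is equivalent to $D_k:=\|\mu_k-\pi_{\epsilon_k}\|\to0$.

The letters $c$ and $C$ denote positive constants that may change from line to line. The set $\{\rho\le b\}$ has volume proportional to $b^d$, and the likelihood is bounded. Hence, from any state $z$, with $u=u_\epsilon(z)$,
\begin{equation}\label{elem}
\PP\big(\text{proposal has }\rho(x')\le b\big)\le Cb^d,\qquad
\int q_\epsilon(z,z')dz'\le C\!\int\min\big(1,e^{(u-\rho(x')/\epsilon)/2}\big)dx'\le Chu^d.
\end{equation}
Since $x_k$ is either $x_0$ or one of $k$ proposals,
\begin{equation}\label{union}
\PP(s_k\le b)\le\PP(\rho(x_0)\le b\epsilon_k)+Cb^d\,kh_k\,.
\end{equation}
Convergence would make $s_k$ asymptotically Gamma$(d)$ distributed. For an absolutely continuous $\mu_0$ and $\epsilon_k=ck^{-\alpha/n}$ with small $c$, this contradicts (\ref{union}).

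The proof in \cite{AKS} shows that $\hat\mu_0\hat P_{\epsilon_1}\cdots\hat P_{\epsilon_k}$ converges. This measure differs from $\hat\mu_k$, because the change of scale between steps multiplies the scaled output by $r_{k-1}/r_k$. A particle moves about once in $1/h_k$ steps, and (S) says that the dilation accumulated over such a period is negligible.

\subsection{A sharp criterion with convergence proof}\label{crit}

We begin with some reformulations of (S). Let $\Lambda_k(c)=\sum_{j=1}^k\delta_je^{-c(t_k-t_j)}$.

\begin{lemma}\label{lem}
For any $c>0$, the following are equivalent, and they imply $t_k\to\infty$.
\begin{enumerate}
\item[(i)] Condition (S).
\item[(ii)] For each $\eta>0$ there is $j_0$ such that $\log(\epsilon_j/\epsilon_k)\le\eta(1+t_k-t_j)$ for all $k\ge j\ge j_0$.
\item[(iii)] $\Lambda_k(c)\to0$.
\end{enumerate}
\end{lemma}

{\bf Proof:} Assume (i). Cut the steps after $j$ into blocks by $k_0=j$ and $k_{l+1}=k_l+\lceil1/h_{k_l}\rceil$. If $j$ is large, then over each block $\log\epsilon$ falls by at most $\eta/2$ and $t$ grows by at least $1/2$. This gives (ii). As $\epsilon_k\to0$, (ii) forces $t_k\to\infty$.

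Assume (ii). The terms of $\Lambda_k(c)$ with $j\le j_0$ tend to zero. The others add up to
$$
\int_0^\infty ce^{-cv}\sum_{j_0<j\le k,\ t_k-t_j\le v}\delta_j\,dv\le\eta\int_0^\infty ce^{-cv}(1+h_0+v)\,dv\,,
$$
so (iii) holds. Finally, for $m=k+\lceil1/h_k\rceil$ we have $t_m-t_k\le1+h_0$. Thus $\log(\epsilon_k/\epsilon_m)\le e^{c(1+h_0)}\Lambda_m(c)$, and (iii) implies (i). \hfill$\Box$

\begin{theorem}\label{main}
Assume (B1) and (B2), and let $\mu_0$ be arbitrary. SABC converges if and only if (S) holds and $(|\theta_k|)$ is tight. If $\Theta$ is small, in particular under (A1)--(A3), SABC converges if and only if (S) holds.
\end{theorem}

{\bf Proof:} For $\epsilon'\le\epsilon\le\epsilon_0$ we have $\pi_\epsilon\ge\pi_{\epsilon'}Z(\epsilon')/Z(\epsilon)$. Moreover $d\log Z/d\log\epsilon=\pi_\epsilon(\rho/\epsilon)\le Ch/Z(\epsilon)\le C$. Therefore
\begin{equation}\label{shift}
\|\pi_{\epsilon_{k-1}}-\pi_{\epsilon_k}\|\le\log\frac{Z(\epsilon_{k-1})}{Z(\epsilon_k)}\le C\delta_k\,.
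\end{equation}

{\em Sufficiency.} We localize the usual comparison of an annealed chain with its current equilibrium (see, e.g., \cite{HS,RRW}). Let $K$ be small. For $\theta\in K$,
$$
q_\epsilon(z,z')\ge\varphi(\theta')f(x'|\theta')e^{-u_\epsilon(z')}\,.
$$
By Fatou's lemma, the right-hand side has mass at least $c_Kh$ for small $\epsilon$, with $c_K>0$. Let $\mu$ and $\pi$ be probability measures that give mass at most $\eta$ to $\{\theta\notin K\}$. The positive and negative parts of $\mu-\pi$ then each have mass at least $\|\mu-\pi\|-\eta$ on $\{\theta\in K\}$. Their images under $P_\epsilon$ share a component of mass at least $c_Kh(\|\mu-\pi\|-\eta)$, so
\begin{equation}\label{contr}
\|\mu P_\epsilon-\pi P_\epsilon\|\le(1-c_Kh)\|\mu-\pi\|+c_Kh\eta\,.
\end{equation}
If $\Theta$ is small, take $K=\Theta$ and $\eta=0$. Otherwise, given $\eta>0$, tightness provides a bounded $K$ that serves for all $\mu_k$ and $\pi_{\epsilon_k}$. By (\ref{shift}) and (\ref{contr}), for $k$ beyond some $k_0$,
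\begin{equation}\label{rec}
D_k\le(1-c_Kh_k)D_{k-1}+C\delta_k+c_Kh_k\eta\,,\quad\text{hence}\quad D_k\le e^{-c_K(t_k-t_{k_0})}+C\Lambda_k(c_K)+\eta\,.
\end{equation}
Lemma \ref{lem} now gives $D_k\to0$.

{\em Necessity.} Suppose $D_k\to0$. Tightness is then clear. Fix $N$ with $\hat\pi_0(\nu\le N)>0$, and put $m=k+\lceil1/h_k\rceil$ and $B=\{\nu\le N,\ \rho\le\epsilon_m\}$. For $k<j\le m$ we have $|P_{\epsilon_j}\one_B-\one_B|\le Ch_j$ everywhere: use the first bound of (\ref{elem}) outside $B$ and the second inside. By invariance and (\ref{shift}),
$$
|\mu_j(B)-\mu_{j-1}(B)|=|(\mu_{j-1}-\pi_{\epsilon_j})(P_{\epsilon_j}\one_B-\one_B)|\le Ch_j(D_{j-1}+\delta_j)\,.
$$
Since $t_m-t_k\le1+h_0$ and $h_j\delta_j\le(h_{j-1}-h_j)/d$, summation gives $\mu_m(B)-\mu_k(B)\to0$. On the other hand, convergence gives
$$
\mu_m(B)-\mu_k(B)=\hat\pi_0(\nu\le N)\,\hat\pi_0(\epsilon_m/\epsilon_k<\rho\le1)+o(1)\,.
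$$
Hence $\epsilon_m/\epsilon_k\to1$. \hfill$\Box$

\medskip
{\bf Remark:} Condition (S) holds if $1/h_{k+1}-1/h_k\to0$, for instance if $\epsilon_k=(k^{-1}\log\log k)^{\alpha/n}$ for large $k$. A power law $ck^{-b}$ satisfies (S) exactly when $b<\alpha/n$. No lower bound on $\epsilon_k$ can replace (S), since rounding any schedule up to integer powers of $2$ violates it.

\subsection{Unbounded parameter spaces}\label{unb}

With local jumps, a particle far out in the tails can wait very long for its next move. The following conditions ensure that such places are seldom entered.
\begin{enumerate}
\item[(B3)] The sets $\{\nu\le N\}$ are bounded and $\int f(\theta)^{1/2}d\theta<\infty$.
\item[(B4)] There are $\rho_0,C_0>0$, $c_0\in(0,1)$, $\gamma\in(0,1]$ and a function $w:\Theta\to(0,1]$, bounded away from zero on each set $\{\nu\le N\}$, such that
$$
\int_{\nu(\theta')\le c_0\nu(\theta)+C_0}\kappa(\theta,\theta')f(x|\theta')d\theta'\ge w(\theta)\qquad\text{whenever }\rho(x)\le\rho_0\,,
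$$
$$
\sup_{\theta}\ \sup_{\rho(x)\le R}\int\kappa(\theta,\theta')f(x|\theta')w(\theta')^{-1-\gamma}d\theta'<\infty\qquad\text{for every }R\,.
$$
\end{enumerate}
Example 2 below verifies them for a Gaussian model with Gaussian jumps of any variance.

\begin{theorem}\label{tails}
Assume (B1)--(B4) and $\epsilon_k\log k\to0$. Let $\mu_0$ be absolutely continuous with respect to the joint prior $\Pi(dz)=f(\theta)f(x|\theta)dz$. Then SABC converges if and only if (S) holds.
\end{theorem}

{\bf Proof:} By Theorem \ref{main} and (B3), it suffices to show that (S) makes $\nu(\theta_k)$ tight. Write
$$
u_k=u_{\epsilon_{k+1}}(z_k)\,,\qquad U_k=\epsilon_{k+1}u_k=\rho(x_k)+\epsilon_{k+1}\nu(\theta_k)\,.
$$
Note that lowering the tolerance cannot increase $U$.

{\em Step 1: an a priori bound.} We adapt an entropy argument that Fournier and Tardif \cite{FT} use for diffusions. Markov kernels do not increase total variation. By approximation we may therefore assume that $d\mu_0/d\Pi$ is bounded and $\mu_0(\rho)<\infty$. The free energy
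$$
\mu(\rho)+\epsilon\KL(\mu|\Pi)=\epsilon\KL(\mu|\pi_\epsilon)-\epsilon\log Z(\epsilon)
$$
does not increase when $P_\epsilon$ is applied, nor when $\epsilon$ is lowered. The entropy inequality gives $\mu(\nu)\le2\KL(\mu|\Pi)+2\log\Pi(e^{\nu/2})$, and the last term is finite by (B3). Thus $C_*:=\sup_k\E U_k<\infty$.

{\em Step 2: one move.} Fix $R$. Constants may now depend on $R$. Put
$$
W=w^{-1-\gamma}\ge1,\qquad\beta=\frac{\gamma}{1+\gamma},\qquad c_1=\frac{1+c_0}2,\qquad a_0=\min\Big(\frac12,\log\frac1{c_1}\Big).
$$
Abbreviate $u=u_\epsilon(z)$, $u'=u_\epsilon(z')$, $W=W(\theta)$ and $W'=W(\theta')$, and suppose $\epsilon u\le2R$. The acceptance probability times $e^{(u'-u)_+/2}$ is at most $\min(1,e^{(u-\rho(x')/\epsilon)/2})$. Integrating first over $\theta'$, we get from (B4) and (\ref{elem})
\begin{equation}\label{up}
\int_{\rho(x')\le2R}q_\epsilon(z,z')W'e^{(u'-u)_+/2}dz'\le C_1hu^d\,.
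\end{equation}
Suppose also $u\ge\bar u:=4C_0/(1-c_0)$. A proposal with $\nu(\theta')\le c_0\nu(\theta)+C_0$ and $\rho(x')\le\min(\rho_0,(1-c_0)\epsilon u/4)$ has $u'\le c_1u$ and is accepted. As $\epsilon u\le2R$, (B4) yields
$$
\int_{u'\le c_1u}q_\epsilon(z,z')dz'\ge2c_2hu^dw(\theta)
$$
for some $c_2>0$. Choose $A\ge1$ so large that $c_2(v^{-\gamma}+2Aa_0v)\ge2C_1$ for all $v\in(0,1]$. Since $wW=w^{-\gamma}=W^\beta$, the two estimates combine to
\begin{equation}\label{drift}
\int_{\rho(x')\le2R}q_\epsilon(z,z')\Big[2W'e^{(u'-u)_+/2}-(W+Aa_0)\one_{\{u'\le c_1u\}}\Big]dz'\le-c_2hu^dW^\beta\,.
\end{equation}

{\em Step 3: confinement.} Let $j$ be large and $\zeta=\inf\{k\ge j:U_k>2R\}$. For $k\ge i\ge j$ put $\lambda=1/(2A\epsilon_i)$ and
$$
V_k=(A+W(\theta_k))e^{\lambda U_k}\one_{\{U_k\le2R\}}\,.
$$
Suppose $R<U_k\le2R$ and write $\epsilon=\epsilon_{k+1}$. A rejection, or a move with $\rho(x')>2R$, does not increase $V$. Any other move changes it by at most $e^{\lambda U_k}$ times
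$$
W'e^{\lambda\epsilon(u'-u)}-W+A\big(e^{\lambda\epsilon(u'-u)}-1\big)\,.
$$
Because $\lambda\epsilon\le1/(2A)$, convexity bounds the last term by $e^{(u'-u)_+/2}$. If $u'\le c_1u$ and $j$ is large, that term is at most $-A/2$. So the expression is bounded by the bracket in (\ref{drift}). Also $u\ge R/\epsilon\ge\bar u$. Hence $V_k$ is a supermartingale as long as $U_k\in(R,2R]$.

If $U_i\le R$, then (\ref{up}) gives $\E[V_{i+1}\one_{\{U_{i+1}>R\}}|\F_i]\le Ce^{\lambda R}$. By optional stopping, the probability that $U$ enters $(R,2R]$ from below at time $i+1$ and exceeds $3R/2$ while still in that interval is at most $Ce^{-\lambda R/2}$. The probability that $U_{i+1}-U_i>R/2$ is at most $e^{-R/(2\epsilon_i)}$, by the acceptance rule. If $U_j\le R$ and $\zeta<\infty$, one of these two events occurs for some $i\ge j$. Therefore
\begin{equation}\label{conf}
\PP(\zeta<\infty)\le\frac{C_*}R+C\sum_{i\ge j}e^{-R/(4A\epsilon_i)}\,.
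\end{equation}
The sum tends to zero as $j\to\infty$, since $\epsilon_i\log i\to0$.

{\em Step 4: return to low energy.} To compensate for the cooling, let
$$
b_k=\sup_{m\ge k}\sum_{l=k+2}^{m+1}(A\delta_l-h_l)\,,\qquad X_k=\big(W(\theta_k)+A\log u_k+b_k\big)\one_{\{\zeta>k\}}\quad(k\ge j)\,.
$$
For large $j$ we have $h_j\le1$, and $0\le b_k\le1$ by Lemma \ref{lem}(ii). The change from $\epsilon_{k+1}$ to $\epsilon_{k+2}$ adds at most $A\delta_{k+2}$ to $A\log u$, and $A\delta_{k+2}+b_{k+1}-b_k\le h_{k+1}$.

Next, $A\log(u'/u)\le(A/u)e^{(u'-u)_+/2}$. So for $u\ge A$ the increment $W'-W+A\log(u'/u)$ is again bounded by the bracket in (\ref{drift}). On $\{\zeta>k,\ u_k\ge\max(A,\bar u)\}$ we obtain
$$
\E[X_{k+1}|\F_k]\le X_k+h_{k+1}\big(1-c_2u_k^dW(\theta_k)^\beta\big)\,.
$$
Call $k\ge j$ {\em good} if $u_k\le u_*$ or $\zeta\le k$. Since $X_k\le W(\theta_k)(2+A\log u_k)$, we can choose $u_*$ so large that
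\begin{equation}\label{poly}
\E[X_{k+1}|\F_k]\le X_k-h_{k+1}X_k^\beta\qquad\text{if $k$ is not good.}
\end{equation}
At good times $X_k\le C$, and the drift is at most $Ch_{k+1}$ by (\ref{up}). Starting from the first good time in an interval, we get
\begin{equation}\label{window}
\E\big[X_{i'}\,\one_{\{\text{some time in }[i,i']\text{ is good}\}}\big]\le C(1+t_{i'}-t_i)\,.
\end{equation}

We turn (\ref{poly}) into a moment bound, in the manner of Jarner and Roberts \cite{JR}. Let $\tau_i$ be the first good time $\ge i$ and $T_i=t_{\tau_i}-t_i$. By concavity and (\ref{poly}), $X_k^{1-\beta}$ has drift at most $-(1-\beta)h_{k+1}$ at times that are not good. Hence $\E[T_k|\F_k]\le CX_k^{1-\beta}$, and Jensen's inequality gives $\E[T_k^\gamma|\F_k]\le CX_k^\beta$. Since $T_i^{1+\gamma}\le2\sum_{i\le k<\tau_i}h_{k+1}T_k^\gamma$, a second use of (\ref{poly}) gives
\begin{equation}\label{mom}
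\E[T_i^{1+\gamma}|\F_i]\le C\,\E\Big[\sum_{i\le k<\tau_i}h_{k+1}X_k^\beta\,\Big|\,\F_i\Big]\le CX_i\,.
\end{equation}

Fix $k$ and an integer $l\ge2$, and let $i$ be the first index with $t_k-t_i<l$. Suppose the last good time $i_0\le k$ satisfies $l\le t_k-t_{i_0}<l+1$. Then $0<t_i-t_{i_0}\le2$ and $T_i\ge l-1$. By (\ref{window}), (\ref{mom}) and Markov's inequality, this has probability at most $Cl^{-1-\gamma}$. The probability that $[j,k]$ contains no good time tends to zero, because $T_j<\infty$ and $t_k\to\infty$. Thus, except with probability $CN^{-\gamma}+o(1)$, there is a good $i_0\le k$ with $t_k-t_{i_0}<N$. By (\ref{window}), $(X_k)$ is tight. As $\nu(\theta_k)\le u_k$,
$$
\lim_{N\to\infty}\limsup_{k\to\infty}\PP(\nu(\theta_k)>N)\le\PP(\zeta<\infty)\,.
$$
Letting first $j$ and then $R$ tend to infinity in (\ref{conf}) completes the proof. \hfill$\Box$

\subsection{A scheme with stored weights}\label{stored}

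The measures $\tilde\mu_k=\tilde\mu_0\hat P_{\epsilon_1}\cdots\hat P_{\epsilon_k}$ studied in \cite{AKS} are the laws of an algorithm that is as easy to run as SABC. A particle accepted at step $j$ stores $x/r_j$, or just $s=\rho(x)/\epsilon_j$, and does not update this value when the tolerance changes. At step $k$, a proposal $(\theta',x')$ is accepted with probability
$$
\min\Big(1,\frac{f(\theta')}{f(\theta)}\,e^{\,s-\rho(x')/\epsilon_k}\Big)\,.
$$
Keeping an old weight in this way is familiar from pseudo-marginal methods \cite{AR}. When $\Theta$ is not small, we use the following condition in place of (B4). It does not involve $\kappa$.
\begin{enumerate}
\item[(B5)] $f(x|\theta)>0$ and $|\log f(rx|\theta)-\log f(r'x|\theta)|\le C|r-r'|(\nu(\theta)+\rho(x))$ for $0\le r,r'\le r_0$.
\end{enumerate}

\begin{theorem}\label{thstored}
Assume (B1) and (B2). Suppose that $\Theta$ is small, or that (B3) and (B5) hold. Then $\|\tilde\mu_k-\hat\pi_0\|\to0$ for every absolutely continuous $\tilde\mu_0$ if and only if $\sum_k\epsilon_k^{n/\alpha}=\infty$.
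\end{theorem}

{\bf Proof:} In scaled coordinates the energy is $u=\nu+\rho$, and $\hat P_\epsilon$ moves with density
$$
h\,\kappa(\theta,\theta')f(rx'|\theta')\min(1,e^{u-u'})\,.
$$
If $f(rx'|\theta')$ is replaced by $L(\theta')$, this density satisfies detailed balance with respect to $\hat\pi_0$. Hence $\|\hat\pi_0\hat P_\epsilon-\hat\pi_0\|\le h\,\omega(\epsilon)$, where we may take
\begin{equation}\label{omega}
\omega(\epsilon)=C\iint\kappa(\theta,\theta')\,|f(rx'|\theta')-L(\theta')|\,e^{-(u+u')/2}\,dz\,dz'\,.
\end{equation}
Here we used $\hat\pi_0\le Ce^{-u}$ and $\min(1,e^{u-u'})\le e^{(u-u')/2}$. The integrand is bounded by the integrable function $C\kappa(\theta,\theta')(f(\theta)+f(\theta'))e^{-(\rho(x)+\rho(x'))/2}$, so $\omega(\epsilon)\to0$.

Next we show tightness under (B3) and (B5). Let $p_k(z)=f(r_kx|\theta)e^{-u}$, an invariant density for $\hat P_{\epsilon_k}$. As before, we may assume that $\tilde\mu_0/p_0$ is bounded. Put $H_k=\int\tilde\mu_k\log(\tilde\mu_k/p_k)\,dz+C'$, where $C'=\sup_k\log\int p_ke^{u/2}dz<\infty$. The entropy inequality gives $\tilde\mu_k(u)\le2H_k$. By the monotonicity of relative entropy and (B5),
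$$
H_k\le H_{k-1}+C(r_{k-1}-r_k)\,\tilde\mu_{k-1}(u)\le\big(1+2C(r_{k-1}-r_k)\big)H_{k-1}\,.
$$
So $H_k$ and $\tilde\mu_k(\nu)$ are bounded.

In either case, (\ref{contr}) applies to $\hat P_{\epsilon_k}$, $\tilde\mu_{k-1}$ and $\hat\pi_0$, with $\eta$ arbitrarily small. For large $k$,
\begin{equation}\label{rec2}
\|\tilde\mu_k-\hat\pi_0\|\le(1-c_Kh_k)\|\tilde\mu_{k-1}-\hat\pi_0\|+h_k\big(c_K\eta+\omega(\epsilon_k)\big)\,.
\end{equation}
If $\sum h_k=\infty$, the upper limit of the left-hand side is at most $\eta$, and convergence follows.

Conversely, let $\sum h_k<\infty$. By the symmetry of $\kappa$, we have $\int_{\nu(\theta')\ge\nu(\theta)}\kappa(\theta,\theta')d\theta'>0$ for a set of $\theta$ of positive measure. For such $\theta$ and each $k$, the rejection probability at $(\theta,x)$ is continuous in $x$ and positive at $x=0$. By (\ref{elem}) it is also at least $1-Ch_ku^d$. So the probability of never moving is positive for $x$ near $0$. It therefore exceeds some $c>0$ on a set $B$ of positive finite measure, which we may shrink until $\hat\pi_0(B)<c$. If $\tilde\mu_0$ is uniform on $B$, then $\tilde\mu_k(B)\ge c$ for all $k$. \hfill$\Box$

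\subsection{Rates of convergence}\label{rates}

Let $\mathcal E_k$ be the total variation distance between the law of $\theta_k$ and the posterior. Let $\tilde{\mathcal E}_k$ be the same distance for the scheme with stored weights. The equilibrium bias of ABC is typically of order $r^2$ \cite{BVW}. In SABC it has to be balanced against the lag $\Lambda_k$.

\begin{theorem}\label{thrates}
Assume (B1), that $\Theta$ is small, and that $|f(x|\theta)+f(-x|\theta)-2L(\theta)|\le C|x|^2$ for all $x,\theta$.
\begin{enumerate}
\item[(a)] If $\epsilon_k=c(k+1)^{-\alpha/(n+2)}$ with any $c>0$, then $\mathcal E_k=O(k^{-2/(n+2)})$.
\item[(b)] If $\epsilon_k=c(k+1)^{-\alpha/n}$ with $c$ large enough, then $\tilde{\mathcal E}_k=O(k^{-2/n})$.
\end{enumerate}
\end{theorem}

{\bf Proof:} Both algorithms use $x$ only through $\rho(x)$. We may therefore replace $f(x|\theta)$ by its even part and assume $|f(x|\theta)-L(\theta)|\le C|x|^2$. Then $\|\hat\pi_\epsilon-\hat\pi_0\|\le Cr^2$, and $\omega(\epsilon)\le Cr^2$ by (\ref{omega}). With $K=\Theta$ and $\eta=0$, the recursions (\ref{rec}) and (\ref{rec2}) take the form
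$$
y_k\le(1-c_\Theta h_k)y_{k-1}+Ch_kk^{-b}\,,
$$
with $b=2/(n+2)$ in case (a) and $b=2/n$ in case (b). In both cases $\liminf c_\Theta kh_k>b$. Hence, for large $M$ and $k$, the bound $y_{k-1}\le M(k-1)^{-b}$ implies $y_k\le Mk^{-b}$. In case (a) it remains to add the bias $Cr_k^2$, which has the same order. \hfill$\Box$

\section{Toy examples}\label{toys}

\subsection{Example 1}

Theorem \ref{main} concerns the joint law of parameter and output. One might hope that the parameter marginal tolerates faster cooling. We now give a single model in which it does not, and in which the rate of Theorem \ref{thrates}(a) cannot be improved. The mechanism is that fast cooling gives too little weight to the prior, an effect described informally in \cite{AKS}.

Let $\Theta=[-1,1]^2$ and $\kappa=1/4$. Write $\theta=(\theta^{(1)},\theta^{(2)})$ and $I=\one_{\{\theta^{(1)}>0\}}$, and set
$$
f(\theta)\propto e^{-\Delta I}\,,\qquad f(x|\theta)=g(x)\big(1+\theta^{(2)}b(x)\big)\,.
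$$
Here $g$ and $b$ are smooth with compact support, $g$ is a probability density, $|b|\le1$ and $\int gb\,dx=0$. On $\{\rho\le4a\}$, for some small $a>0$, we require $g=2/\int e^{-\rho}dx$ and $b(x)=|x|^2$. The model satisfies (A1)--(A3) and the assumptions of Theorem \ref{thrates}.

\begin{theorem}\label{lower}
Let $\Delta$ be large enough, and start SABC from the joint prior. There is $c_*>0$ such that, for every schedule,
\begin{enumerate}
\item[(a)] the law of $\theta_k$ converges weakly to the posterior if and only if (S) holds;
\item[(b)] $\limsup_kk^{2/(n+2)}\mathcal E_k\ge c_*$.
\end{enumerate}
\end{theorem}

{\bf Proof:} Sufficiency in (a) follows from Theorem \ref{main}, and (b) is trivial unless $\mathcal E_k\to0$. So we assume weak convergence. Then $\PP(I_k=1)\to p:=1/(1+e^\Delta)$. The proposals $(I',x')$ are i.i.d., with $I'$ a fair coin and, independently, $x'\sim g$. All estimates below are for large $k$. Until $\Delta$ is fixed in Step 2, constants do not depend on $\Delta\ge3$.

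{\em Step 1: the range of $s_k$.} Let $\ell=\Delta\epsilon_k/3$ and $N=\lfloor\ell^{-d}\rfloor$, and condition on $\rho(x_k)>\ell$. For $k<i\le k+N$ consider the following event. The first proposal after time $k$ with $\rho(x')\le\ell$ comes at step $i$; it has $I'=1$ and $\rho(x')\le\ell/2$; it is accepted; and no further move occurs up to time $k+N$.

The acceptance probability at step $i$ is at least $e^{-\Delta+\Delta/6}$. By (\ref{elem}), each of the other steps spoils the event with probability at most $C\ell^d$. The $N$ events are disjoint, so
$$
\PP(I_{k+N}=1)\ge cN\ell^d(1-C\ell^d)^Ne^{-5\Delta/6}\,\PP(s_k>\Delta/3)\,.
$$
Hence $\limsup\PP(s_k>\Delta/3)\le Ce^{-\Delta/6}<1/4$ for large $\Delta$. By (\ref{union}), $\liminf kh_k>0$, and so $t_k\to\infty$.

For $\underline s\le1$ let $y_k=\PP(s_k<\underline s)$. A proposal with $I'=0$ and $1\le\rho(x')/\epsilon_k\le2$ is accepted with probability at least $e^{-2}$. Thus $y_k\le(1-ch_k)y_{k-1}+Ch_k\underline s^d$. We fix $\underline s$, independent of $\Delta$, with $\limsup y_k<1/4$. Since also $p<1/4$,
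\begin{equation}\label{bulk}
\PP(I_k=0,\ \underline s\le s_k\le\Delta/3)\ge1/4\,.
\end{equation}
Moreover, $e^{\delta_k}\le\Delta/(3\underline s)$ for large $k$. Otherwise (\ref{elem}) would give $\PP(s_k>\Delta/3)\ge\PP(s_{k-1}\ge\underline s)-o(1)$ along a subsequence, contradicting the bounds above.

{\em Step 2: a test function.} On $\{0,1\}\times(0,\infty)$, let $\mathfrak m$ be the product of counting measure and $s^{d-1}ds/\Gamma(d)$, and put $v=\Delta I+s$. By the choice of $g$, the law of the proposal $(I',\rho(x')/\epsilon)$ equals $h\mathfrak m$ on $\{s'\le4a/\epsilon\}$. The limiting dynamics is an independence sampler, whose explicit structure (cf.\ \cite{liu}) lets us solve a Poisson equation. Put
$$
\Phi(t)=\int_0^\infty\min(1,e^{t-s})\frac{s^{d-1}}{\Gamma(d)}ds\,,\qquad\lambda(t)=\int\min(1,e^{t-v})d\mathfrak m=\Phi(t)+\Phi(t-\Delta)\,,
$$
$$
F_0(t)=\int_{v>t}e^{-v}d\mathfrak m\,,\qquad F_1(t)=\int_{v>t}(I-p)e^{-v}d\mathfrak m\,,
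$$
$$
\Psi(v)=\int_0^v\frac{e^tF_1(t)}{\lambda(t)^2}dt\,,\qquad\psi(I,s)=\frac{I-p}{\lambda(v)}+\Psi(v)\,.
$$
We have $\lambda'=e^tF_0$, $|F_1|\le F_0$ and $F_1(0)=0$. In particular
\begin{equation}\label{psitail}
|\psi-\Psi(\infty)|\le2/\lambda(v)\,,
\end{equation}
so $\psi$ is bounded. Furthermore,
$$
\int_{v>t}\psi e^{-v}d\mathfrak m=F_0(t)\Psi(t)+F_1(t)/\lambda(t)\,.
$$
Indeed, both sides vanish at infinity, and their derivatives agree because $F_0\Psi'=F_1\lambda'/\lambda^2$. At $t=0$ the identity shows that $\psi(I,\rho(x))$ has mean zero under $\hat\pi_0$. It also shows that $\int\min(1,e^{t-v})\psi\,d\mathfrak m$ vanishes at $t=0$ and has derivative $(\lambda\Psi)'$, so that it equals $\lambda\Psi$. Therefore
\begin{equation}\label{poisson}
\int\min(1,e^{v-v'})\big(\psi(I',s')-\psi(I,s)\big)\,d\mathfrak m(I',s')=p-I\,.
\end{equation}
Since $e^tF_1(t)=\Phi'(t-\Delta)-p\lambda'(t)$, we find
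$$
\partial_s\psi(0,s)=\frac{\Phi'(s-\Delta)}{\lambda(s)^2}\,,\qquad\partial_s\psi(1,s)=-\frac{\Phi'(s+\Delta)}{\lambda(s+\Delta)^2}\,.
$$
Note that $\Phi\le\lambda\le2\Phi$, that $\Phi(t)=e^t$ for $t\le0$, that $\Phi(t)\asymp(1+t)^d$ for $t\ge0$, and that $\Phi'(t)\le Ct^{d-1}$ for $t\ge1$.

Lowering the tolerance replaces $s$ by $e^{\delta_k}s$. If $I=0$, this never decreases $\psi$, and for $\underline s\le s\le\Delta/3$ it increases $\psi$ by at least $ce^{-\Delta}\min(\delta_k,1)$. If $I=1$, it decreases $\psi$ by at most $C\Delta^{-d}\min(\delta_k,1)$, since both $s|\partial_s\psi(1,s)|$ and $\int|\partial_s\psi(1,s)|ds$ are at most $C\Delta^{-d}$. By (\ref{bulk}) and $\PP(I_{k-1}=1)\le e^{-\Delta}$, the expected change is at least
$$
e^{-\Delta}\big(c/4-C\Delta^{-d}\big)\min(\delta_k,1)\,.
$$
We now fix $\Delta$ so large that the bracket is positive. By the bound on $\delta_k$ from Step 1, the expected change is then at least $c_3\delta_k$, with $c_3>0$ independent of the schedule.

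{\em Step 3: the Metropolis move.} Let $U_k$ be as in Subsect.\ \ref{unb}; here it is bounded. The conditional mean change of $\psi$ in move $k$ differs from $h_k$ times the left-hand side of (\ref{poisson}) only through the region $s'>4a/\epsilon_k$. If $U_{k-1}\le2a$, the acceptance factor bounds the difference by $Ch_ke^{-a/\epsilon_k}$. If $U_{k-1}>2a$, the increments of $\psi$ in that region are $O(h_k)$ by (\ref{psitail}), and $h_k\lambda(v)\le C$, so the difference is $O(h_k)$. With $\psi_k=\E\psi(I_k,s_k)$ we obtain
\begin{equation}\label{balance}
\psi_k-\psi_{k-1}\ge c_3\delta_k-h_k\chi_k\,,\qquad\chi_k=|\PP(I_{k-1}=1)-p|+C\,\PP(U_{k-1}>2a)+Ce^{-a/\epsilon_k}\,.
\end{equation}

With a fixed positive probability, independently of the past, the proposal has $\rho(x')\le a/2$. Then $U_k\le a$, whether it is accepted or not, because a rejection is possible only if the current energy is lower than the proposed one. In any case $U_k\le U_{k-1}+\epsilon_k\xi_k$ with a standard exponential $\xi_k$. So for each $q\ge1$, the $L^q$ norm $Y_k$ of $(U_k-a)_+$ satisfies $Y_k\le\vartheta Y_{k-1}+C\epsilon_k$ with some $\vartheta<1$. Hence $Y_k\to0$ and $\chi_k\to0$. Moreover,
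\begin{equation}\label{macro}
\PP(U_k>2a)=O(\epsilon_k^q)\quad\text{for every }q\ge1,\qquad\text{if }\delta_k\to0\,.
\end{equation}

{\em Step 4: proof of (a).} For an interval $J$ let $\sigma J=\sum_{k:\,t_k\in J}\delta_k$. Summing (\ref{balance}) gives, as $i\to\infty$,
\begin{equation}\label{sum}
c_3\,\sigma(t_i,t_k]\le|\psi_i|+|\psi_k|+o(1)(t_k-t_i)\,.
\end{equation}
As $\psi$ is bounded, there is $C_2$ such that, for every integer $N\ge1$, all sufficiently late intervals of length $N^2$ have $\sigma$-mass at most $C_2$. Each of them contains an interval $(t-N,t]$ of mass at most $C_2/N$. At the last index $i$ with $t_i\le t$ we then have
$$
\Lambda_i(c_\Theta)\le C_2/N+Ce^{-c_\Theta N}\le C/N\,.
$$
Since $\psi$ has mean zero under $\hat\pi_0$, (\ref{rec}) gives $|\psi_i|\le C/N+o(1)$.

Given a large $j$, apply this to $(t_j-N^2,t_j]$ and to $(t_j+2,t_j+2+N^2]$, and insert the two indices in (\ref{sum}). This yields $\sigma(t_j,t_j+2]\le C/N+o(1)$ for every $N$. Thus $\sigma(t_j,t_j+2]\to0$. Since $t_{j+\lceil1/h_j\rceil}\le t_j+2$, (S) follows.

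{\em Step 5: proof of (b).} By (S), $\delta_k\to0$, so (\ref{macro}) applies. Acceptance does not depend on $\theta^{(2)}$. Given $x_k$, the variable $\theta_k^{(2)}$ therefore has density $t\mapsto(1+tb(x_k))/2$ on $[-1,1]$, whereas its posterior mean is $0$. By (\ref{bulk}) and (\ref{macro}),
$$
\mathcal E_k\ge\tfrac12\E\theta_k^{(2)}=\tfrac16\E b(x_k)\ge c_4r_k^2\,,
$$
with $c_4>0$ independent of the schedule. Consequently $h_k\le(\mathcal E_{k-1}/c_4)^{n/2}$ and $\chi_k\le2\mathcal E_{k-1}$ for large $k$.

Suppose that $\mathcal E_k\le\eta k^{-2/(n+2)}$ for all large $k$. Summing (\ref{balance}) gives
$$
c_3\log(1/\epsilon_k)\le2c_4^{-n/2}\eta^{(n+2)/2}\log k+O(1)\,.
$$
On the other hand, $c_4r_k^2\le\mathcal E_k$ gives $\log(1/\epsilon_k)\ge\frac\alpha{n+2}\log k-O(1)$. Hence $\eta$ is bounded below by a positive constant that does not depend on the schedule. \hfill$\Box$

\subsection{Example 2}

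Let $\Theta=\mathbb R^n$, with a standard normal prior. Given $\theta$, let the centered output be normal with mean $\theta-y$ and unit covariance, where $y$ is the original observation. Let the jumps be normal with variance $\sigma^2>0$ in each independent coordinate. For $n=1$ this is the second toy model of \cite{AKS}, and it violates both (A1) and (A2).

Conditions (B1)--(B3) clearly hold, with $\nu(\theta)=1+|\theta|^2/2$. Put $c_0=1/(1+\sigma^2)$. Integrating over $|\theta'-c_0\theta|\le1$ gives the first part of (B4) with
$$
w(\theta)=c\exp\big(-c_0|\theta|^2/2-C|\theta|\big)\,.
$$
The second part holds for $0<\gamma<\min(1,\sigma^2)$, because $\kappa$ is bounded and $(1+\gamma)c_0<1$. By Theorem \ref{tails}, SABC with $\epsilon_k=c(k+1)^{-b}$, $b>0$, and an absolutely continuous initial law converges exactly when $b<\alpha/n$.

For $\alpha\ge2$, (B5) follows from $|\partial_r\log f(rx|\theta)|=|x\cdot(rx+y-\theta)|$. By Theorem \ref{thstored}, the scheme with stored weights then converges for $b=\alpha/n$ as well.

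\section{Conclusions}\label{concl}

The convergence of SABC is governed by the relative change of the tolerance between two accepted moves. In the setting of \cite{AKS}, and under the weaker assumptions of Theorems \ref{main} and \ref{tails}, the algorithm converges exactly when this change vanishes. Example 1 shows that the condition cannot be weakened in general, even if only the parameter is of interest. It also shows that $k^{-2/(n+2)}$ is the best worst-case rate under the assumptions of Theorem \ref{thrates}.

The lag behind equilibrium comes from re-evaluating old outputs at new tolerances. Storing the weights avoids it without additional simulations. Schedules satisfying (\ref{old}) then become valid, and the rate improves to $k^{-2/n}$.

Our results concern deterministic schedules and a fixed jump distribution. They do not cover the adaptive mean-field schemes of \cite{AKS,A25}. We also leave open whether the condition $\epsilon_k\log k\to0$ can be removed from Theorem \ref{tails}.

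\end{document}
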